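\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A short proof of oracle equivalence and asymptotic normality for conditional average treatment effects generalized from nested randomized trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When a randomized trial is embedded in a cohort of eligible individuals, the conditional average treatment effect (CATE) in the cohort can be estimated by local linear regression of cross-fitted pseudo-outcomes on the effect modifiers. The main result of Wen, Dahabreh and Chiu (2026) is that, under mean-square rates for the nuisance estimators, this estimator is equivalent to an oracle estimator and is asymptotically normal. The existing route to such a result combines a general debiasing lemma with a limit theorem for local linear regression. We give a short proof that uses neither. The error in a pseudo-outcome is one centered residual minus one product, so the effect of nuisance estimation on any weighted sum is controlled by the largest weight. The normal limit then follows by multiplying conditional characteristic functions. The rate conditions are unchanged, and the same proof covers any number of effect modifiers. The original statements leave some local regularity conditions unstated; we state them and show by example that none can be omitted.
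\end{abstract}

\section{Introduction}

Treatment decisions are made for a wider population than the one that enrolls in a randomized trial, and they depend on how the treatment effect varies with patient characteristics. If the trial is nested in a cohort of trial-eligible individuals, the covariates recorded in the cohort can be used to correct for selective enrollment. This applies to the average treatment effect \citep{dahabreh2019} and to the conditional average treatment effect (CATE) given a few effect modifiers \citep{robertson2023}.

\citet{wen2026} estimate the target population CATE by smoothing cross-fitted pseudo-outcomes with local linear regression. They derive the pseudo-outcome from a conditional influence function (their Theorem~1). Their main result is that the estimator behaves to first order as if the nuisance functions were known (their Theorem~2) and is therefore asymptotically normal (their Theorem~3). Only global mean-square rates are asked of the nuisance estimators.

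Kernel smoothing of estimated pseudo-outcomes has a substantial literature \citep{zimmert2019,fan2022,chernozhukov2023}. The closest work is that of \citet{chernozhukov2024}, whom Wen et al.\ follow. They prove oracle equivalence under the same rates, by reducing the local linear fit to kernel-weighted sample moments and using the boundedness of the kernel to verify the hypotheses of a general lemma on orthogonal moment functions. The limit law of the oracle is then imported from the smoothing literature \citep{fan1993,fan1994,li2007}. We have not seen the Web Appendix of Wen et al., so this argument is our point of comparison. \citet{kennedy2023} treats general linear smoothers by conditioning on the training sample and the covariates. His result asks for the pseudo-outcomes themselves to converge in a weighted mean square, which involves the square of a product of nuisance errors and does not follow from mean-square rates alone. More recently, \citet{rodriguez2026} obtained excess risk bounds for nested trials, and \citet{juergens2026} obtained pointwise normality without cross-fitting under stability conditions and locally uniform rates.

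In this article, we prove the three theorems of Wen et al.\ directly. The proof is shorter than the existing route for three reasons. First, all first-order nuisance errors combine into a single residual $D-E(D\mid X)$, which needs one variance bound. The remaining product is never centered or squared. Second, the kernel plays no part in this bound: the smoother enters only through its largest weight. Third, given the effect modifiers, the oracle is a weighted sum of independent variables, and its characteristic function can be computed in a few lines. No central limit theorem for triangular arrays, higher moment, or expansion of the design density is needed.

Several ingredients are borrowed. The conditioning is that of \citet{kennedy2023}, applied fold by fold as in \citet{chernozhukov2018}. The product form of the bias is well known \citep{rotnitzky2021,chernozhukov2024}, as is its use to recognize an influence function \citep{kennedy2022}. The properties of local linear weights that we need are textbook facts \citep{fangijbels1996,tsybakov2009}, which we reprove, and the last step adapts L\'evy's proof of the central limit theorem. Our contribution is the short, complete argument assembled from them, together with the examples in Section~\ref{sec:examples}.

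\section{Notation and setup}

For each member of the cohort, let $X$ be the baseline covariates and $S$ the indicator of trial participation. Participants also have a treatment $A\in\{0,1\}$ and an outcome $Y$; we put $A=Y=0$ when $S=0$. The observations $O_i=(X_i,S_i,A_i,Y_i)$, $i=1,\ldots,n$, are independent with common law $F$. The effect modifiers $V\in\mathbb R^d$ are a subvector of $X$ with density $f$, and $v$ is a fixed point of interest. Write $Z=(A,X,S)$. The norm $\|\cdot\|$ is that of $L^2(F)$, with any fitted functions held fixed.

\section{Identifying conditional average treatment effects}

Let $Y^0$ and $Y^1$ be integrable potential outcomes. We work under the identifiability conditions of \citet{dahabreh2019} and \citet{wen2026}: for each $a$, participants with $A=a$ have $Y=Y^a$; $Y^a$ is independent of $A$ given $(X,S=1)$ and of $S$ given $X$; and $P(S=1,A=a\mid X)>0$. For a function $\eta$ of $Z$, put $m(X,\eta)=\eta(1,X,1)-\eta(0,X,1)$, and define
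\[
\gamma(Z)=E(Y\mid Z),\qquad
\alpha(Z)=\frac{S(2A-1)}{P(S=1\mid X)\,p(A\mid X,S=1)}.
\]
The conditions give $E(Y^a\mid X)=\gamma(a,X,1)$, so the CATE $E(Y^1-Y^0\mid V)$ equals
\[
\theta(V)=E\{m(X,\gamma)\mid V\}.
\]
They also give $E|\alpha Y|=E|Y^0|+E|Y^1|<\infty$. Summing over the two trial arms shows that, for every $\eta$,
\begin{equation}\label{eq:riesz}
E\{\alpha(Z)\eta(Z)\mid X\}=m(X,\eta).
\end{equation}

\section{Pseudo-outcomes and the conditional influence function}

The pseudo-outcome is $\xi=\alpha(Y-\gamma)+m(X,\gamma)$, and it satisfies $E(\xi\mid V)=\theta(V)$. Let $\hat\xi$ be the same expression with $\alpha$ and $\gamma$ replaced by arbitrary fixed functions $\hat\alpha=\alpha+\Delta_\alpha$ and $\hat\gamma=\gamma+\Delta_\gamma$ of $Z$. Put
\[
D=\Delta_\alpha\,(Y-\gamma)-\alpha\,\Delta_\gamma .
\]
Multiplying out gives $\hat\xi-\xi=D+m(X,\Delta_\gamma)-\Delta_\alpha\Delta_\gamma$. By \eqref{eq:riesz} and $E(Y-\gamma\mid Z)=0$, we have $E(D\mid X)=-m(X,\Delta_\gamma)$. Therefore
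\begin{equation}\label{eq:key}
\hat\xi-\xi=\{D-E(D\mid X)\}-\Delta_\alpha\Delta_\gamma .
\end{equation}
This identity carries all that we need from semiparametric theory. Its first consequence is that $\xi-\theta(V)$ is the conditional influence function in the sense of \citet{chernozhukov2024}. Let $F_V$ be the law of $O$ given $V$. Wen et al.\ do not specify a class of perturbations of $F_V$; we use those with bounded density, which suffice to determine the influence function.

\begin{theorem}\label{thm:cif}
Let $H_V$ be a conditional law with bounded density with respect to $F_V$, and let $\theta_\epsilon(V)$ be the value of $\theta(V)$ under $F_{\epsilon,V}=(1-\epsilon)F_V+\epsilon H_V$. Then, almost surely,
\[
\frac{d\theta_\epsilon(V)}{d\epsilon}\Big|_{\epsilon=0}=\int\{\xi-\theta(V)\}\,dH_V .
\]
The same holds for $\psi(a;V)=E\{\gamma(a,X,1)\mid V\}$ in place of $\theta(V)$, when $\alpha$ is replaced by $|\alpha|I(A=a)$ and $m(X,\eta)$ by $\eta(a,X,1)$.
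\end{theorem}

See Appendix~\ref{app:cif} for the proof. The asymptotic results do not rely on this theorem.

\section{Debiased machine learning with local linear weights}

The estimator of \citet{wen2026} has two stages.
\begin{enumerate}
\item Split the indices, independently of the data, into a fixed number of folds $I_1,\ldots,I_L$. Fit $\hat\alpha_{-l}$ and $\hat\gamma_{-l}$, both zero when $S=0$, from the observations outside $I_l$. For $i\in I_l$, let $\hat\xi_i=\hat\alpha_{-l}(Z_i)\{Y_i-\hat\gamma_{-l}(Z_i)\}+m(X_i,\hat\gamma_{-l})$.
\item Given a kernel $K$ and a bandwidth $h$, let $U_i=(V_i-v)/h$, $K_i=K(U_i)$ and $g_i=g(U_i)$, where $g(u)=(1,u^T)^T$. Let $\hat\theta(v)$ be the intercept in the least squares regression of all $n$ values $\hat\xi_i$ on $g_i$ with weights $K_i$.
\end{enumerate}
The oracle estimator $\tilde\theta(v)$ uses $\xi_i$ instead of $\hat\xi_i$. With $N=nh^d$ and $e_1=(1,0,\ldots,0)^T$, the normal equations give $\hat\theta(v)=\sum_i w_i\hat\xi_i$ and $\tilde\theta(v)=\sum_i w_i\xi_i$, where
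\begin{equation}\label{eq:weights}
w_i=\frac{K_i}{N}\,g_i^TM_n^{-1}e_1,\qquad M_n=\frac1N\sum_{i=1}^nK_ig_ig_i^T .
\end{equation}
In particular $\sum_iw_ig_i=e_1$, that is,
\begin{equation}\label{eq:reproduce}
\sum_iw_i=1,\qquad \sum_iw_iU_i=0 .
\end{equation}
If $M_n$ is singular we set all $w_i=0$. The probability of this event will tend to zero, so the convention is immaterial.

\subsection{Asymptotic properties}

The first assumption is that of \citet{wen2026}, in their version for general $d$.

\begin{assumption}[Kernel, bandwidth and rates]\label{ass:rates}
\leavevmode
\begin{enumerate}[label=\Roman*.]
\item $K$ is a continuous, compactly supported probability density with $K(-u)=K(u)$.
\item The sequence $h=h_n$ satisfies $h\to0$ and $nh^d\to\infty$.
\item For each $l$, the three quantities $\|\hat\alpha_{-l}-\alpha\|$, $\|\hat\gamma_{-l}-\gamma\|$ and $\sqrt n\,\|\hat\alpha_{-l}-\alpha\|\,\|\hat\gamma_{-l}-\gamma\|$ are $o_p(h^{d/2})$.
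\end{enumerate}
\end{assumption}

\begin{assumption}[Local regularity]\label{ass:local}
There are a neighborhood $\mathcal V$ of $v$ and a constant $C$ such that:
\begin{enumerate}[label=\Roman*.]
\item $f\ge1/C$ on $\mathcal V$;
\item $|\alpha(Z)|\le C$ and $\Var(Y\mid Z)\le C^2$ whenever $V\in\mathcal V$.
\end{enumerate}
\end{assumption}

Wen et al.\ state condition \ref{ass:local}.I only in their Theorem~3. Condition \ref{ass:local}.II is a local form of the bounds in Assumption~3 of \citet{chernozhukov2024}, which Wen et al.\ do not repeat in their statements. These conditions are not a cost of our method: Section~\ref{sec:examples} shows that oracle equivalence is false if any one of the three bounds is omitted.

\begin{theorem}\label{thm:oracle}
Under Assumptions \ref{ass:rates} and \ref{ass:local},
\[
\sqrt{nh^d}\,\{\hat\theta(v)-\tilde\theta(v)\}\pto0 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:oracle}, also explains the rates. Condition \ref{ass:rates}.III makes the sum of the $n$ errors $\hat\xi_i-\xi_i$ of order $o_p(\sqrt N)$, and the same bound holds after inserting any bounded multipliers that depend on the covariates. The local linear weights are such multipliers, scaled by a factor of order $1/N$.

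\begin{theorem}\label{thm:normal}
Suppose that Assumptions \ref{ass:rates} and \ref{ass:local} hold, that $nh^{d+4}=O(1)$, and that:
\begin{enumerate}[label=\Roman*.]
\item $\theta$ is twice continuously differentiable near $v$, with Hessian $\theta''$;
\item $f$ is continuous at $v$, and for $x$ near $v$ the law of $\xi$ given $V=x$ has a density that is jointly continuous in its argument and $x$;
\item $\sigma^2(x)=\Var(\xi\mid V=x)$ is finite and continuous at $x=v$.
\end{enumerate}
Then, with $B_h(v)=(h^2/2)\int u^T\theta''(v)u\,K(u)\,du$,
\[
\sqrt{nh^d}\,\{\hat\theta(v)-\theta(v)-B_h(v)\}\overset{d}{\longrightarrow}
\mathcal N\left\{0,\ \frac{\sigma^2(v)\int K(u)^2du}{f(v)}\right\}.
\]
\end{theorem}

Here the conditional mean and variance of $\xi$ at a point are those of the density in condition II. The proof is in Appendix~\ref{app:normal}. For $d=1$ the conclusion is that of Theorem~3 of Wen et al., and conditions I and II are slightly weaker than theirs, since $f$ need not be differentiable. Condition III is absent from their statement, but it too cannot be omitted (Section~\ref{sec:examples}). For bounded outcomes it follows from the other conditions, because $\xi$ is then bounded near $v$ and has a jointly continuous density.

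\section{Examples for the regularity conditions}\label{sec:examples}

Each example below satisfies Assumption~\ref{ass:rates} and violates exactly one of the three bounds in Assumption~\ref{ass:local} or condition III of Theorem~\ref{thm:normal}. The proofs of the theorems do not use this section.

Take $d=1$, $v=0$, $h=n^{-1/5}$ and $K(u)=\frac34(1-u^2)_+$. Let $X=(V,W,G)$ have independent components, with $V$ uniform on $[-1,1]$, $W$ uniform on $(0,1)$ and $G$ standard normal. Let
\[
P(S=1\mid X)=\pi,\qquad P(A=1\mid X,S=1)=\tfrac12,\qquad Y^a=abG+\tau G',
\]
where $\pi,b,\tau$ are functions of $(V,W)$ and $G'$ is standard normal and independent of $(X,S,A)$. Then $\theta\equiv0$ and $\xi=bG+\alpha\tau G'$. Unless stated otherwise, $\pi=b=\tau=1$, $\hat\alpha=\alpha$ and $\hat\gamma=\gamma$. Put $J=I(|V|\le h,\,W\le h)$.

In each case, $\sqrt N(\hat\theta-\tilde\theta)$ or $\sqrt N\hat\theta$ is, given all $(V_i,W_i,S_i,A_i)$, a centered normal variable with variance $T=N\sum_iw_i^2t_i$. Here $t_i$ is the conditional variance of $\hat\xi_i-\xi_i$ or of $\hat\xi_i$, respectively. We show that $T\to\infty$ in probability, so the statistic is not even tight. In (a)--(c), Lemma~\ref{lem:weights} in Appendix~\ref{app:oracle} gives $w_i\ge1/N$ for all $i$ with $|V_i|\le h/2$. This and the bounds on $T$ hold with probability tending to one, and $c$ denotes a positive constant. Each count below is binomial with diverging mean, and so is asymptotic to its mean.

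\begin{enumerate}[label=(\alph*)]
\item \emph{Unbounded $\alpha$.} Let $\pi=W^{1/2}$ and $\hat\gamma=\gamma+h^{-1/3}JSG$. Then $\|\Delta_\gamma\|^2\le h^{4/3}$ and $\hat\xi-\xi=-h^{-1/3}J\alpha G$. About $Nh^{3/2}/3$ participants have $|V_i|\le h/2$ and $W_i\le h$, and each has $t_i\ge h^{-5/3}$. Hence $T\ge ch^{-1/6}$.

\item \emph{Unbounded outcome variance.} Let $\tau=W^{-1/4}$ and $\hat\alpha=(1+h^{-1/3}J)\alpha$. Then $\|\Delta_\alpha\|^2=4h^{4/3}$ and $\hat\xi-\xi=h^{-1/3}J\alpha\tau G'$. About $Nh/2$ individuals have $|V_i|\le h/2$ and $W_i\le h$, and each has $t_i\ge h^{-7/6}$. Hence $T\ge ch^{-1/6}$.

\item \emph{Discontinuous $\sigma^2$.} Let $b=|V|^{-3/4}$ when $W\le|V|$, and $b=1$ otherwise. Given $V=x\ne0$, the law of $\xi$ is the mixture $(1-|x|)\mathcal N(0,5)+|x|\mathcal N(0,4+|x|^{-3/2})$. Its density extends continuously to that of $\mathcal N(0,5)$ at $x=0$. Consider $\sqrt N\hat\theta$. About $Nh/8$ individuals have $W_i\le|V_i|\le h/2$, and each has $t_i\ge h^{-3/2}$. Hence $T\ge ch^{-1/2}$.

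\item \emph{Vanishing design density.} Give $V$ the density $|x|$ on $[-1,1]$ instead, and let $\hat\alpha=\{1+I(|V|\le h)\}\alpha$. Then $\|\Delta_\alpha\|^2=4h^2$ and $\hat\theta-\tilde\theta=\sum_iw_i\alpha_iG_i'$. The weights sum to one and vanish outside a set of about $Nh$ indices. By the Cauchy--Schwarz inequality, $T=4N\sum_iw_i^2\ge c/h$.
\end{enumerate}

Thus oracle equivalence fails in (a), (b) and (d). Examples (a)--(c) satisfy every printed hypothesis of Theorem~3 of Wen et al., and asymptotic normality fails in all three. For (a) and (b) this is because $\xi$ is independent of $V$ with mean zero and variance $9$, so that $\sqrt N\tilde\theta$ is tight.

\section{Discussion}

The argument separates the two stages of the estimator. The first stage is handled by identity \eqref{eq:key} and the resulting finite-sample inequality, Lemma~\ref{lem:nuisance}, which holds for arbitrary covariate-dependent weights supported near $v$. To obtain oracle equivalence for another linear smoother, one need only bound its largest weight. For example, averaging over the $k$ nearest neighbors of $v$, with $k/n\to0$, has largest weight $1/k$. It is therefore equivalent to its oracle at scale $\sqrt k$ when Assumption~\ref{ass:local} holds and condition \ref{ass:rates}.III holds with $k/n$ in place of $h^d$.

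Like the theorems of Wen et al., ours concern a fixed point and a deterministic bandwidth sequence. Their further remarks on cross-validated bandwidths and sandwich variance estimation are not addressed here. In particular, cross-validation makes the weights depend on the outcomes, and Lemma~\ref{lem:nuisance} does not cover such weights.

\appendix

\section{Proof of Theorem \ref{thm:cif}}\label{app:cif}

Use the subscript $\epsilon$ for quantities computed under $F_{\epsilon,V}$. The density of $F_{\epsilon,V}$ with respect to $F_V$ is $1+O(\epsilon)$ uniformly. By Bayes' rule the same is true of the laws of $(A,S)$ given $X$ and of $Y$ given $Z$. Hence
\[
|\alpha-\alpha_\epsilon|\le O(\epsilon)\,|\alpha|,\qquad
|\gamma-\gamma_\epsilon|\le O(\epsilon)\,E(|Y|\mid Z).
\]
Apply \eqref{eq:key} under $F_{\epsilon,V}$, with $(\alpha_\epsilon,\gamma_\epsilon)$ as the truth and $(\alpha,\gamma)$ as the fitted functions, and integrate. All terms are integrable because $E(|\alpha Y|\mid V)<\infty$ almost surely. The residual has mean zero, so
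\[
\int\xi\,dF_{\epsilon,V}-\theta_\epsilon(V)
=-\int(\alpha-\alpha_\epsilon)(\gamma-\gamma_\epsilon)\,dF_{\epsilon,V}=O(\epsilon^2).
\]
Since $\int\xi\,dF_{\epsilon,V}=\theta(V)+\epsilon\int\{\xi-\theta(V)\}\,dH_V$, the result follows. The single-arm versions of $\alpha$ and $m$ also satisfy \eqref{eq:riesz}, and hence \eqref{eq:key}, so the same argument applies to $\psi(a;V)$. \qed

\section{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

For fold $l$, write $\Delta_\alpha=\hat\alpha_{-l}-\alpha$ and $\Delta_\gamma=\hat\gamma_{-l}-\gamma$, and put
\[
r_l=C\sqrt n\,(\|\Delta_\alpha\|+\|\Delta_\gamma\|)+n\,\|\Delta_\alpha\|\,\|\Delta_\gamma\| .
\]

\begin{lemma}\label{lem:nuisance}
Assume condition \ref{ass:local}.II. Let $w_1,\ldots,w_n$ be any functions of $(X_1,\ldots,X_n)$ such that $w_i=0$ when $V_i\notin\mathcal V$. Then for every $t>0$, with probability at least $1-L/t$,
\[
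\Big|\sum_{i=1}^nw_i(\hat\xi_i-\xi_i)\Big|\le t\,\max_i|w_i|\,\sum_{l=1}^Lr_l .
\]
\end{lemma}

\begin{proof}
Let $c_i=w_i/\max_j|w_j|$, with $0/0=0$. Fix $l$, and let $E_l$ denote expectation given the observations outside $I_l$ and any external randomness used in fitting. Then $\Delta_\alpha$ and $\Delta_\gamma$ are fixed functions, and we may suppose that $r_l<\infty$. Set both functions to zero where $V\notin\mathcal V$. This leaves the weighted sum unchanged and does not increase their norms. Condition \ref{ass:local}.II now gives $\|D\|\le C(\|\Delta_\alpha\|+\|\Delta_\gamma\|)$.

Given also $X_1,\ldots,X_n$, the $c_i$ are constants in $[-1,1]$, and the residuals $R_i=D(O_i)-E(D\mid X=X_i)$, $i\in I_l$, are independent with mean zero. Hence
\[
E_l\Big(\sum_{i\in I_l}c_iR_i\Big)^2=\sum_{i\in I_l}E_l(c_i^2R_i^2)\le n\|D\|^2 .
\]
By \eqref{eq:key} and the Cauchy--Schwarz inequality,
\[
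E_l\Big|\sum_{i\in I_l}c_i(\hat\xi_i-\xi_i)\Big|\le\sqrt n\,\|D\|+n\,\|\Delta_\alpha\|\,\|\Delta_\gamma\|\le r_l .
\]
By Markov's inequality, this sum exceeds $tr_l$ in absolute value with probability at most $1/t$. A union bound over the folds completes the proof.
\end{proof}

Theorem~\ref{thm:oracle} needs only the first assertion of the next lemma.

\begin{lemma}\label{lem:weights}
Under conditions \ref{ass:rates}.I, \ref{ass:rates}.II and \ref{ass:local}.I, $M_n$ is invertible with probability tending to one, and the weights \eqref{eq:weights} satisfy $\max_i|w_i|=O_p(1/N)$. If $f$ is also continuous at $v$, then
\begin{equation}\label{eq:equivalent}
w_i=\{1+o_p(1)\}\frac{K_i}{Nf(v)}\ \text{ uniformly in } i,
\qquad
\sum_iw_iq(U_i)\pto\int qK
\end{equation}
for every continuous function $q$.
\end{lemma}

\begin{proof}
For large $n$, $K_i>0$ implies $V_i\in\mathcal V$; all sums are over these $i$. For continuous $q$,
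\begin{equation}\label{eq:lln}
\frac1N\sum_i\frac{K_i\,q(U_i)}{f(V_i)}\pto\int qK,
\end{equation}
because the left side has mean exactly $\int qK$ and variance at most $(C/N)\int q^2K^2$. The matrix $M=\int gg^TK$ is positive definite, since a density cannot be concentrated on a hyperplane. In the positive semidefinite order,
\[
CM_n\succeq\frac1N\sum_i\frac{K_i\,g_ig_i^T}{f(V_i)}\pto M .
\]
Thus $M_n^{-1}$ exists with probability tending to one and is $O_p(1)$. As $Kg$ is bounded, $\max_i|w_i|=O_p(1/N)$.

Multiplying the summands in \eqref{eq:lln} by factors that are uniformly $1+o_p(1)$ does not change the limit, as \eqref{eq:lln} for $|q|$ shows. If $f$ is continuous at $v$, then $f(V_i)/f(v)$ is such a factor, so $M_n\pto f(v)M$. The symmetry of $K$ gives $Me_1=e_1$, and hence $M_n^{-1}e_1\pto e_1/f(v)$. Since $g$ is bounded on the support of $K$, this is the first part of \eqref{eq:equivalent}. The second part then follows from \eqref{eq:lln}.
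\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Condition \ref{ass:rates}.III says exactly that $r_l=o_p(\sqrt N)$ for each $l$. By the two lemmas,
\[
\sqrt N\,\{\hat\theta(v)-\tilde\theta(v)\}=\sqrt N\cdot O_p(1/N)\cdot o_p(\sqrt N)=o_p(1).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:normal}}\label{app:normal}

By Theorem~\ref{thm:oracle} it suffices to treat
\[
\tilde\theta(v)=\sum_jw_j\theta(V_j)+\sum_jw_j\varepsilon_j,\qquad \varepsilon_j=\xi_j-\theta(V_j).
\]

\emph{The first sum.} Uniformly over $j$ with $K_j>0$, Taylor's formula gives
\[
\theta(V_j)=\theta(v)+h\,\theta'(v)^TU_j+\tfrac12h^2\,U_j^T\theta''(v)U_j+o(h^2).
\]
By \eqref{eq:equivalent}, all weights are nonnegative with probability tending to one. So \eqref{eq:reproduce} and \eqref{eq:equivalent} give $\sum_jw_j\theta(V_j)=\theta(v)+B_h(v)+o_p(h^2)$. The remainder is $o_p(N^{-1/2})$ because $Nh^4=O(1)$.

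\emph{The second sum.} We use dominated convergence in the form of \citet{pratt1960}: if $|a_k|\le b_k$, $a_k\to a$ and $b_k\to b$ pointwise, and $\int b_k\to\int b<\infty$, then $\int a_k\to\int a$.

Let $p(y\mid x)$ and $\varphi(s,x)$ be the density and characteristic function of $\varepsilon$ given $V=x$. The density has mean zero and, by conditions I and II, is jointly continuous. As $(s,x)\to(0,v)$ with $s\ne0$,
\[
\frac{1-\varphi(s,x)}{s^2}=\int\frac{1+\ii sy-e^{\ii sy}}{s^2}\,p(y\mid x)\,dy\longrightarrow\frac{\sigma^2(v)}2 .
\]
Indeed, the integrand is bounded in modulus by $y^2p(y\mid x)/2$, both the integrand and this bound tend to $y^2p(y\mid v)/2$, and the integral of the bound tends to $\sigma^2(v)/2$ by condition III. Consequently
\begin{equation}\label{eq:cf}
\varphi(s,x)=\exp\big[-\tfrac12s^2\{\sigma^2(v)+o(1)\}\big]\qquad\text{as }(s,x)\to(0,v).
\end{equation}

Fix $t\in\mathbb R$ and put $s_j=t\sqrt N\,w_j$. Then $\max_j|s_j|=O_p(N^{-1/2})$, and $s_j=0$ unless $V_j$ is within a constant multiple of $h$ of $v$. By \eqref{eq:equivalent} with $q=K$,
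\[
\sum_js_j^2=\{1+o_p(1)\}\frac{t^2}{f(v)}\sum_jw_jK(U_j)\pto\frac{t^2\int K^2}{f(v)} .
\]
Given $V_1,\ldots,V_n$, the $s_j$ are constants and the $\varepsilon_j$ are independent. Thus \eqref{eq:cf} yields
\[
E\Big\{\exp\Big(\ii t\sqrt N\sum_jw_j\varepsilon_j\Big)\,\Big|\,V_1,\ldots,V_n\Big\}
=\prod_j\varphi(s_j,V_j)\pto\exp\Big\{-\frac{t^2\sigma^2(v)\int K^2}{2f(v)}\Big\}.
\]
The left side has modulus at most one, so its expectation has the same limit. L\'evy's continuity theorem, that pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution, completes the proof. \qed

\end{document}
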